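# A Short Proof That Aligning Three Clusterings Is MAX-SNP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The agreement among several clusterings of one data set can be measured by matching up their clusters so that the total symmetric difference of the matched clusters is as small as possible. Berman, DasGupta, Kao and Wang (*Information Processing Letters*, 104, 2007) proved that this problem is MAX-SNP-hard for three clusterings, even when they are three disjoint perfect matchings, so that every cluster has exactly two elements. Their reduction from maximum cut in cubic graphs uses a gadget with 96 nodes and normalizes solutions in several stages. We prove the same theorem, starting from the same problem, with a hexagon for each vertex and two adjacent nodes for each edge. A single count replaces the normalization.

**Keywords:** consensus clustering, hardness of approximation, L-reductions, maximum cut.

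## 1 Introduction

Different clustering methods, applied to the same data, usually return different partitions. To judge how far these partitions agree, one can decide which of their clusters correspond to each other and then count the elements on which corresponding clusters differ. Berman, DasGupta, Kao and Wang [2], motivated by data mining and computational biology, formalized this task as follows. Write $\Delta(S,T)$ for the size of the symmetric difference of the sets $S$ and $T$.

> **Problem name:** $k$-partition clustering ($PC_k$)
>
> **Instance:** Partitions $P_j=\{S_{j,1},\dots,S_{j,q}\}$, for $1\le j\le k$, of one finite set, each into $q$ parts.
>
> **Valid Solutions:** Permutations $\sigma_1,\dots,\sigma_k$ of $\{1,\dots,q\}$.
>
> **Objective:** *Minimize* $\sum_{i=1}^q\sum_{j<r}\Delta(S_{j,\sigma_j(i)},S_{r,\sigma_r(i)})$.

The case $k=2$ is solved in polynomial time by the matching algorithm of Gusfield [8]. The main theorem of [2] states that $PC_3$ is MAX-SNP-hard even when the partitions are three disjoint perfect matchings. That paper also gives a $(2-\frac2k)$-approximation algorithm, a separate result that we do not revisit.

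The proof in [2] is the only proof of the hardness theorem that we know. It replaces each vertex of a cubic graph by a 96-node piece of the hexagonal lattice. To recover a cut from an alignment, it passes to an auxiliary edge-partition problem and proves six lemmas, which repair the solution locally and distribute penalty points among the gadgets. Its authors remark that they could shrink the construction, but apparently only by making the proof much longer. We give a smaller construction that also has a shorter proof.

Two related hardness results concern other objectives. Bonizzoni et al. [4] prove APX-hardness for three input partitions when the task is to find one partition that disagrees with them on the fewest pairs of elements. Bulteau et al. [5] prove that it is NP-complete to decide whether the edges of an uncolored cubic graph can be split into three-edge stars and three-edge paths. We use neither result.

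### 1.1 Basic Definitions

We write $OPT(I)$ for the optimum value of an instance $I$.

**Definition 1** [10] *An* L-reduction *from an optimization problem $\Pi$ to an optimization problem $\Pi'$, with constants $a,b>0$, consists of two polynomial-time algorithms.*

1. *The first maps each instance $I$ of $\Pi$ to an instance $I'$ of $\Pi'$ with $OPT(I')\le a\cdot OPT(I)$.*
2. *The second maps each solution of $I'$, of value $z'$, to a solution of $I$ whose value $z$ satisfies $|z-OPT(I)|\le b\cdot|z'-OPT(I')|$.*

A problem is *MAX-SNP-hard* when all problems in MAX-SNP have L-reductions to it. Since L-reductions compose, it suffices to reduce from one MAX-SNP-hard problem. Unless P = NP, such a problem has no polynomial-time approximation scheme [1].

### 1.2 Brief Summary of Our Results

We reprove the hardness theorem of [2] in full (Theorem 2). For a cubic graph with $2n$ vertices:

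- our instance has $18n$ nodes, compared with $192n$ in [2];
- a cut is read directly from an arbitrary alignment, which is never modified.

The simplification comes from the way a non-cut edge is paid for. In the graphs considered here, three aligned clusters cost 3 if they have a common element and at least 4 otherwise. The intended solutions in [2] use triples of cost 5, so the proof there must exclude cheaper arrangements. Our intended solutions use only triples of cost 3 and 4. The trivial lower bound is therefore tight, and we only need to count the triples of cost 3.

From [2] we keep the source problem, the evaluation of a triple by its shape, and the idea of encoding the side of a vertex by the two classes of a bipartite gadget. Our gadgets also have familiar ancestors in reductions to vertex cover and clique: even cycles that represent vertices [7], and one node for each way of satisfying a constraint [6]. What is new is that they can be edge-colored and joined so that each non-cut edge leaves over exactly one triple of cost 4.

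## 2 MAX-SNP-hardness of $PC_3$

The theorem concerns the following problem from [2].

> **Problem name:** Aligned Matching (AlMa)
>
> **Instance:** A simple cubic graph whose edges are partitioned into perfect matchings $A$, $B$ and $C$, which we call *colors*.
>
> **Valid Solutions:** An *alignment*, that is, a partition of the edges into *columns*, each containing one edge of each color.
>
> **Objective:** *Minimize* the total cost of the columns, where a column $\{f_1,f_2,f_3\}$ costs $\frac12[\Delta(f_1,f_2)+\Delta(f_2,f_3)+\Delta(f_3,f_1)]$.

A perfect matching partitions the nodes into two-element sets. Hence AlMa is a restriction of $PC_3$, with the objective divided by 2.

**Theorem 2** [2] *AlMa is MAX-SNP-hard. Consequently, so is $PC_3$, even when every set has exactly two elements.*

As in [2], we reduce from the following problem, which is MAX-SNP-hard [3].

> **Problem name:** 3-MaxCut
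>
> **Instance:** A cubic graph $G=(V,E)$.
>
> **Valid Solutions:** A *cut*, that is, a choice of signs $s:V\to\{+,-\}$.
>
> **Objective:** *Maximize* the number of *cut edges*, those whose ends have different signs.

Let $|V|=2n$, so that $|E|=3n$. In polynomial time we build an instance $G'$ of AlMa with two properties.

**(i)** If $G$ has a cut with $c$ cut edges, then $G'$ has an alignment of cost $30n-c$.

**(ii)** From an alignment of $G'$ of cost $30n-c$ we can compute, in polynomial time, a cut of $G$ with at least $c$ cut edges.

We speak of *vertices* of $G$ and *nodes* of $G'$.

**Labels.** For each vertex $u$ and each edge $e$ at $u$, choose a label $\ell(u,e)\in\{A,B,C\}$ so that the three labels at a vertex are distinct and the two labels on an edge are distinct. This is a proper 3-edge-coloring of the vertex–edge incidence graph of $G$. That graph is bipartite and has maximum degree 3, so by Kőnig's theorem [9] such a coloring exists and can be found in polynomial time.¹

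**Vertex gadgets.** For each vertex $u$, create six nodes $u_i^+$ and $u_i^-$, where $i\in\{A,B,C\}$. Whenever $i\ne j$, join $u_i^+$ to $u_j^-$ by an edge of the third color. The result is a hexagon $\Gamma_u$ around which the signs alternate.

**Edge gadgets.** For each edge $e=\{u,v\}$, with its ends taken in some fixed order, let $i=\ell(u,e)$ and $j=\ell(v,e)$, and let $h$ be the third color. Create two nodes $x_e$ and $y_e$. The gadget $\Gamma_e$ consists of five edges:

- $x_eu_i^+$ and $y_eu_i^-$, of color $i$;
- $x_ev_j^-$ and $y_ev_j^+$, of color $j$;
- $x_ey_e$, of color $h$.

```
      u_A+ --C-- u_B-
     /               \
    B                 A          u_i+ --i-- x_e --j-- v_j-
   /                   \                     |
 u_C-                 u_C+                   h
   \                   /                     |
    A                 B          u_i- --i-- y_e --j-- v_j+
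     \               /
      u_B+ --C-- u_A-
```

Figure 1: The hexagon $\Gamma_u$ (left) and the edge gadget $\Gamma_e$ (right).

The nodes $x_e$ and $y_e$ each meet one edge of every color. So does $u_i^{\pm}$: its two hexagon edges have the two colors other than $i$, and its edge of color $i$ comes from the unique $e$ with $\ell(u,e)=i$. Thus $G'$ is an instance of AlMa. It has $6\cdot 2n+2\cdot 3n=18n$ nodes, so every alignment has $9n$ columns.

The graph $G'$ has no triangle. Indeed, the nodes $u_i^\pm$ induce disjoint hexagons, so a triangle would contain some $x_e$ or $y_e$. But the three neighbors of such a node are pairwise non-adjacent.

Call a column a *star* if it consists of the three edges at one node, its *center*. Two edges of a column contribute 1 to its cost if they meet, and 2 otherwise. Three edges that meet pairwise form a star or a triangle. Hence, in $G'$:

> $(*)$ A star costs 3, a path of three edges costs 4, and every column that is not a star costs at least 4.

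**Lemma 3 (Property (i))** *If $G$ has a cut $s$ with $c$ cut edges, then $G'$ has an alignment of cost $30n-c$.*

**Proof.** In each hexagon $\Gamma_u$, take the stars centered at the three nodes of sign $s(u)$. These $6n$ stars are edge-disjoint and cover all hexagon edges.

From the gadget $\Gamma_e$ of an edge $e=\{u,v\}$ they remove one edge of color $i$ and one of color $j$. The three remaining edges of $\Gamma_e$ have three different colors, and we make them a column. There are two cases (see Figure 1).

- If $s(u)\ne s(v)$, the removed edges are both at $x_e$ or both at $y_e$. What remains is the star at the other of these two nodes.
- If $s(u)=s(v)$, one removed edge is at $x_e$ and the other is at $y_e$. What remains is a path with middle edge $x_ey_e$.

Every edge of $G'$ now lies in exactly one column. By $(*)$, the cost is $3\cdot6n+3c+4(3n-c)=30n-c$. ∎

**Lemma 4 (Property (ii))** *From an alignment of $G'$ of cost $30n-c$ we can compute, in polynomial time, a cut of $G$ with at least $c$ cut edges.*

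**Proof.** Let $S$ be the set of centers of the stars in the alignment. Columns are edge-disjoint, so no two nodes of $S$ are adjacent. By $(*)$ we have $30n-c\ge 4\cdot 9n-|S|$, that is,
$$|S|\ge 6n+c .$$

A hexagon $\Gamma_u$ contains at most three nodes of $S$. If it contains three, they are alternate nodes and so have the same sign. In that case call $u$ *decided*, and let $s(u)$ be this sign.

Let $t$ be the number of undecided vertices, and let $F$ be the set of edges $e\in E$ for which $x_e$ or $y_e$ lies in $S$. The hexagons contain at most $6n-t$ nodes of $S$, and $S$ never contains both $x_e$ and $y_e$. Therefore
$$|F|\ge |S|-(6n-t)\ge c+t .$$

An edge $e=\{u,v\}\in F$ whose ends are both decided is a cut edge. Indeed, if $x_e\in S$, then its neighbors $u_i^+$ and $v_j^-$ are not in $S$, so $s(u)=-$ and $s(v)=+$. If $y_e\in S$, then likewise $s(u)=+$ and $s(v)=-$.

Now give signs to the undecided vertices, one at a time. Each has at most three neighbors that already have a sign, so we can give it a sign shared by at most one of them. Each of these $t$ steps thus creates at most one non-cut edge, and every non-cut edge in $F$ arises in this way. The final cut has at least $|F|-t\ge c$ cut edges. ∎

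**Proof of Theorem 2.** Lemmas 3 and 4 give
$$OPT(G')=30n-OPT(G).$$
We check the two conditions of Definition 1.

1. Random signs cut half of the edges on average, so $OPT(G)\ge 3n/2$. Hence $OPT(G')\le 19\cdot OPT(G)$.
2. From an alignment of cost $z'$, Lemma 4 produces a cut with $z\ge 30n-z'$ cut edges. Hence
$$0\le OPT(G)-z\le OPT(G)-30n+z'=z'-OPT(G').$$

So 3-MaxCut L-reduces to AlMa, with $a=19$ and $b=1$. ∎

---

¹ For completeness, here is the standard argument. Color the edges one at a time. When the edge $pq$ is reached, some color $\alpha$ is unused at $p$ and some color $\beta$ is unused at $q$. If $\alpha$ is used at $q$, exchange $\alpha$ and $\beta$ on the maximal path from $q$ colored $\alpha,\beta,\alpha,\dots$. This path enters the side of the bipartition containing $p$ only along edges of color $\alpha$, so it avoids $p$. Now $\alpha$ is unused at both ends and can be given to $pq$.

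## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. *Proof verification and the hardness of approximation problems*, Journal of the ACM, 45 (3), 1998, pp. 501–555.

[2] P. Berman, B. DasGupta, M.-Y. Kao and J. Wang. *On constructing an optimal consensus clustering from multiple clusterings*, Information Processing Letters, 104 (4), 2007, pp. 137–145.

[3] P. Berman and M. Karpinski. *On some tighter inapproximability results*, 26th International Colloquium on Automata, Languages and Programming, 1999, pp. 200–209.

[4] P. Bonizzoni, G. Della Vedova, R. Dondi and T. Jiang. *Correlation clustering and consensus clustering*, ISAAC 2005, Lecture Notes in Computer Science 3827.

[5] L. Bulteau, G. Fertin, A. Labarre, R. Rizzi and I. Rusu. *Decomposing cubic graphs into connected subgraphs of size three*, arXiv:1604.08603, 2016.

[6] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy. *Interactive proofs and the hardness of approximating cliques*, Journal of the ACM, 43 (2), 1996, pp. 268–292.

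[7] M. R. Garey, D. S. Johnson and L. Stockmeyer. *Some simplified NP-complete graph problems*, Theoretical Computer Science, 1 (3), 1976, pp. 237–267.

[8] D. Gusfield. *Partition-distance: A problem and class of perfect graphs arising in clustering*, Information Processing Letters, 82, 2002, pp. 159–164.

[9] D. Kőnig. *Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre*, Mathematische Annalen, 77, 1916, pp. 453–465.

[10] C. H. Papadimitriou and M. Yannakakis. *Optimization, approximation, and complexity classes*, Journal of Computer and System Sciences, 43 (3), 1991, pp. 425–440.
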